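\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cvar}{\mathrm{CVaR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{QAOA States are Flat for Almost All Hamiltonians,\\ at All Angles and up to Exponential Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantum Approximate Optimization Algorithm (QAOA) solves an optimization problem only if it places substantial probability on good bitstrings.
Barkoutsos et al.\ proved that all its amplitudes stay small when the depth is low and nearly all objective values coincide.
We show that typical Hamiltonians need neither condition.
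Take any list of $2^n$ integer objective values with polynomially many bits.
For all but an exponentially small fraction of the ways to assign them to bitstrings, every amplitude at depth $p$ is at most $\poly(p,n)\,2^{-n/2}$.
This holds for all depths and angles at once, so it covers angles optimized with full knowledge of the instance.
The factor $2^{-n/2}$ is optimal, and at least linear growth in $p$ is unavoidable.
We also show that, in the worst case, the standard hybrid bound on an amplitude is attained up to a constant factor.
The proof of the main result uses the recent solution of the Aaronson--Ambainis conjecture.
\end{abstract}

\section{Introduction}

QAOA \cite{FGG} is a variational heuristic for combinatorial optimization. It encodes the objective function in a diagonal Hamiltonian $H$ on $n$ qubits, prepares a state $\sum_z\alpha_{p,z}\ket{z}$ with $p$ parametrized layers, and returns the best bitstring that it measures. If all amplitudes are exponentially small, the state is called flat, and no particular solution is likely to be observed. In their study of Conditional Value-at-Risk (CVaR) objectives, Barkoutsos, Nannicini, Robert, Tavernelli and Woerner \cite[Prop.~7.1]{BNRTW} proved the flatness bound
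\begin{equation}\label{eq:old}
|\alpha_{p,z}|\le \bigl(2^{n+1}(2-\Delta_{p-1}-\delta)+1\bigr)^p\,2^{-n/2}.
\end{equation}
Here $\delta$ is the largest fraction of bitstrings that share an objective value, and $\Delta_{p-1}\le1$ measures how many amplitudes coincide in the earlier layers. The bound is informative only if $1-\delta<2^{-n/2}$. Even with a single exceptional bitstring, it is vacuous for $p\ge n/3$.

Several other bounds are available. The hybrid argument of Bennett, Bernstein, Brassard and Vazirani \cite{BBBV} gives $|\alpha_{p,z}|\le2^{-n/2}+2p\sqrt{1-\delta}$; see \cite{Ben} for related lower bounds on the depth of QAOA. This still requires $\delta$ to be close to one. If the usual mixer is replaced by the Grover mixer, Xie et al.\ \cite{Xie} prove $|\alpha_{p,z}|\le(2p+1)2^{-n/2}$ for every $H$; see also \cite{BM}. That statement is false for the usual mixer. A bound of Gulati and SAPV \cite[Lemma~6.2]{GS} does apply to it, and gives $2^{-n/2}\prod_t(|\cos\beta_t|+|\sin\beta_t|)^n$ in terms of the mixer angles. This is trivial as soon as one angle equals $\pi/4$. Limitations based on locality \cite{FGG2,AM} concern local Hamiltonians at depth at most logarithmic.

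In this paper we prove that
\begin{equation}\label{eq:new}
|\alpha_{p,z}|\le \poly(p,n)\,2^{-n/2}
\end{equation}
for almost every diagonal Hamiltonian with any prescribed integer spectrum of polynomial bit length. There is no condition on $\delta$ or $\Delta_{p-1}$, and the state remains flat up to depth $2^{\Omega(n)}$. The exceptional set of Hamiltonians does not depend on the angles. This matters for a variational algorithm, and it is not covered by the usual query lower bounds: angles tuned to an instance contain enough bits to spell out its solution. We also construct Hamiltonians that attain the hybrid bound up to a constant factor. Thus the exceptional set cannot be removed, and the worst-case question behind \eqref{eq:old} is settled in a wide range of parameters. The degree of the polynomial in \eqref{eq:new} is large, so the result is an asymptotic one.

Section~\ref{sec:qaoa} fixes notation and recalls the hybrid bound. Section~\ref{sec:flat} states our results. Section~\ref{sec:analysis} derives the main theorem from a moment estimate, and Section~\ref{sec:cvar} applies it to CVaR optimization. Section~\ref{sec:concl} lists open questions. The two longer proofs are in the appendices.

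\section{QAOA and its amplitudes}\label{sec:qaoa}

Let $V=\{0,1\}^n$, $N=2^n$ and $\ket{+}=N^{-1/2}\sum_{j\in V}\ket{j}$. For a real diagonal matrix $H$, put
\[
U_C(\gamma)=e^{-i\gamma H},\qquad U_B(\beta)=e^{-i\beta B},\qquad B=\sum_{l=1}^n\sigma_X^l .
\]
Given angles $\beta,\gamma\in\mathbb{R}^p$, the QAOA states are $\ket{\psi_0}=\ket{+}$ and
\[
\ket{\psi_t}=U_B(\beta_t)U_C(\gamma_t)\ket{\psi_{t-1}}=\sum_{z\in V}\alpha_{t,z}\ket{z},\qquad 1\le t\le p .
\]
The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For a random variable $F$ we write $\|F\|_q=(\E|F|^q)^{1/q}$.

The following statement is the hybrid argument of \cite{BBBV} in our notation.

\begin{proposition}\label{prop:hybrid}
Let $H$ and $H'$ differ in at most $m$ diagonal entries, and run QAOA on both with the same angles. If all amplitudes for $H'$ up to depth $p$ have modulus at most $\Lambda/\sqrt N$, then those for $H$ satisfy $|\alpha_{p,z}|\le(1+2p\sqrt m)\Lambda/\sqrt N$.
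\end{proposition}

Indeed, the difference of the two cost unitaries maps the state for $H'$ to a vector of norm at most $2\Lambda\sqrt{m/N}$. By unitarity, each layer adds at most this amount to the distance between the two states.

Taking for $H'$ a multiple of the identity, with $\Lambda=1$ and $m=(1-\delta)N$, we get
\begin{equation}\label{eq:hybrid}
|\alpha_{p,z}|\le 2^{-n/2}+2p\sqrt{1-\delta}.
\end{equation}
This implies \eqref{eq:old}, because $1+2p\sqrt m\le(1+2m)^p$. We therefore use \eqref{eq:hybrid} as the benchmark.

\section{Flatness of QAOA states}\label{sec:flat}

An \emph{arrangement} of real numbers $\lambda_1,\dots,\lambda_N$, not necessarily distinct, is a diagonal Hamiltonian with these entries in some order. In a \emph{random arrangement}, the order is a uniformly random permutation. All arrangements of a list have the same $\delta$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $\lambda_1,\dots,\lambda_N$ lie in an interval of length $\omega$, let $b\ge n$ be an integer, and let $H$ be a random arrangement. With probability at least $1-2^{-b}$,
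\[
|\alpha_{p,z}|\le C\,p^{41}b^{14}\,2^{-n/2}
\]
holds simultaneously for all $p\ge1$, all $z\in V$, all $\beta\in\mathbb{R}^p$, and all $\gamma\in\mathbb{R}^p$ with $\omega\max_t|\gamma_t|\le2^b$. If the $\lambda_j$ are integers and $\pi\omega\le2^b$, no restriction on $\gamma$ is needed.
\end{theorem}

The proof is in Section~\ref{sec:analysis} and Appendix~\ref{app:moment}. To illustrate the statement, take the objective values of any unweighted MaxCut instance and assign them to bitstrings at random. Then, with high probability, no QAOA circuit of polynomial depth gives any bitstring probability above $\poly(n)/2^n$. The same holds when all $2^n$ values are distinct integers of polynomial length, where \eqref{eq:old} and \eqref{eq:hybrid} say nothing. By Proposition~\ref{prop:hybrid}, an adversary who afterwards changes $m$ entries, for instance to plant solutions, gains at most a factor $1+2p\sqrt m$ in the bound.

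The factor $2^{-n/2}$ is optimal by normalization. For real spectra, some restriction on $\gamma$ is necessary. If the $\lambda_j$ are linearly independent over $\mathbb{Q}$, then by Kronecker's theorem $U_C(\gamma)$ can approximate $\mathrm{diag}(i^{|j|})$, where $|j|$ is the Hamming weight. The choice $\beta=\pi/4$ then gives a state close to $\ket{0^n}$ at depth one, for every arrangement.

The next result describes the worst arrangements.

\begin{proposition}\label{prop:lower}
For every $0<\kappa<1/2$ there is $c_\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $H$ be the projector onto the strings of Hamming weight $r\le(1/2-\kappa)n$. For every $p\ge1$ there are angles with
\[
|\alpha_{p,0^n}|\ge c_\kappa(r+1)^{-1/4}\min\{1,p\sqrt{1-\delta}\}.
\]
\item[(ii)] Let $2^{\kappa n}\le m\le2^{(1-\kappa)n}$. There is a diagonal $H$ with at most $m$ nonzero entries such that, for every $p\ge2$, some angles give
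\[
|\alpha_{p,0^n}|\ge c_\kappa\min\{1,p\sqrt{m/N}\}.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:lower} contains the proof. Part (ii) matches \eqref{eq:hybrid}: in its range, the largest possible amplitude has order exactly $\min\{1,p\sqrt{m/N}\}$. Part (i) shows that Theorem~\ref{thm:main} must exclude some arrangements, even for objective values in $\{0,1\}$. For $r=0$ all arrangements are equivalent under bit flips, so the exponent of $p$ in the theorem cannot be smaller than one.

\section{Analysis of random arrangements}\label{sec:analysis}

For fixed angles, symmetry gives $\E|\alpha_{p,z}|^2=1/N$. This does not imply flatness, since a state concentrated on one string that depends on $H$ can have the same second moments. We need all higher moments.

\begin{proposition}\label{prop:moment}
Let $H$ be a random arrangement of any list of $N$ reals. For fixed $p\ge1$, fixed angles, $z\in V$ and every even integer $q\ge n$,
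\[
\bigl\|\sqrt N\alpha_{p,z}\bigr\|_q\le C\,p^{65/2}q^{17/2}n^{11/2}.
\]
\end{proposition}

We outline the proof, which is given in Appendix~\ref{app:moment}. The effect of the entry $H_{j,j}$ on $\alpha_{p,z}$ is controlled by the amplitude arriving at $j$ times the amplitude for propagating from $j$ to $z$. Bounding the first factor by its maximum and applying a concentration inequality loses a factor in every layer, as in \eqref{eq:old}. Instead, we reveal polynomially many entries of $H$, so that propagation to $z$ is weak from every unrevealed site. We then apply concentration twice, to the amplitude and to its own sensitivity. The result bounds the $q$-th norm of the amplitude by a polynomial plus half of that same norm.

That few entries need to be revealed follows from the Aaronson--Ambainis conjecture \cite{AA}, recently proved by Turturean \cite{Tur}; see also \cite{BDST}. The greedy revealing procedure is modeled on the classical simulation in \cite{AA}. The corresponding question for query weights was raised by Blanc, Docter, Strassle and Tan (see \cite[Sec.~1.3]{Tur}), and Talagrand-type inequalities were proposed in this context in \cite{LZ}. We pass from independent entries to permutations by Zhandry's polynomial extrapolation \cite{Zha}.

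\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion follows from the first, since for integer entries we may take $\gamma_t\in[-\pi,\pi]$. The cases $\omega=0$ and $p>2^n$ are trivial. Shifting and rescaling $H$, we may assume $\|H\|\le1$ and $|\gamma_t|\le2^b$. We may also assume $\beta_t\in[0,2\pi]$.

Fix $p\le2^n$ and round every angle down to a multiple of $2^{-3b}$. Since $\|B\|=n$, this moves the state by at most $p(n+1)2^{-3b}\le2^{-n}$. Each rounded angle has at most $2^{6b}$ possible values, so there are at most $2^{12bp+n}$ choices of rounded angles and $z$.

Take $q=16bp$. For each choice, the probability that $\sqrt N|\alpha_{p,z}|$ exceeds twice the bound of Proposition~\ref{prop:moment} is at most $2^{-q}$. The total failure probability is at most $\sum_{p\ge1}2^{-3bp}\le2^{-b}$. Finally, $p^{65/2}q^{17/2}n^{11/2}\le Cp^{41}b^{14}$.
\end{proof}

The conclusion does not require $H$ to have an exponentially long description. The $q$-th moment of $|\alpha_{p,z}|$ depends only on the joint laws of $pq$ entries. By Lemma~\ref{lem:iid} below, the same proof therefore works up to depth $p$ whenever the entries are $16bp^2$-wise independent and uniform on a list of $N$ values. An example is a random polynomial of degree less than $16bp^2$ over $\mathbb{F}_{2^n}$, with its values read as integers.

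\section{On the performance of CVaR-QAOA}\label{sec:cvar}

The method of \cite{BNRTW} chooses angles by minimizing the mean of the best fraction $a\in(0,1]$ of the measured objective values. As the number of samples grows, this mean tends to
\[
\cvar_a(X)=\frac1a\int_0^aF_X^{-1}(s)\,ds,
\]
where $X$ is the objective value of one measurement and $F_X^{-1}$ is its quantile function. Let $X_0$ be the objective value of a uniformly random string.

\begin{proposition}
Suppose that $H$ satisfies the conclusion of Theorem~\ref{thm:main}, and put $\Lambda=Cp^{41}b^{14}$. For all angles allowed there and all $a\in(0,1]$,
\[
\cvar_a(X)\ge\cvar_{a/\Lambda^2}(X_0).
\]
If $H$ has $g$ optimal strings, then $M$ measurements of such states of depth at most $p$ contain an optimal string with probability at most $Mg\Lambda^2/2^n$, however the angles are adapted between measurements.
\end{proposition}

To see this, note that every string has probability at most $\Lambda^2/N$. Hence $F_X\le\Lambda^2F_{X_0}$, so $F_X^{-1}(s)\ge F_{X_0}^{-1}(s/\Lambda^2)$. Integration gives the first claim, and a union bound gives the second. On these instances, for polynomial $p$ and $b$, no aggregation function or classical optimizer lets QAOA save more than a polynomial factor over uniform sampling.

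\section{Conclusions}\label{sec:concl}

For almost all arrangements of a given spectrum, QAOA states are flat up to exponential depth, with no degeneracy assumption and uniformly in the angles. In the worst case, the hybrid bound gives the correct order. The optimal exponent of $p$ in Theorem~\ref{thm:main} lies between $1$ and $41$, and we have not tried to optimize it. A random arrangement typically destroys locality, so our theorem does not decide flatness for quadratic objective functions. We leave both questions open.

\appendix

\section{Proof of Proposition \ref{prop:moment}}\label{app:moment}

We use four known results.

\begin{description}
\item[Influential variables] \cite[Thm.~1.1]{Tur}. If $f:\{-1,1\}^M\to[-1,1]$ has degree at most $d$, where $M,d\ge1$, then some coordinate $l$ satisfies
\begin{equation}\label{eq:AA}
\E\bigl(f(x)-f(x^l)\bigr)^2\ge c\,\Var(f)^{5/2}/d^6 .
\end{equation}
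Here $x$ is uniform, and $x^l$ is $x$ with coordinate $l$ flipped.

\item[Convex distance] \cite[Sec.~4.1]{Tal}. For a nonempty subset $\mathcal A$ of a finite product probability space, let $d(y,\mathcal A)=\sup_w\min_{x\in\mathcal A}\sum_{j:x_j\ne y_j}w_j$, where $w\ge0$ has Euclidean norm at most one. Then
\begin{equation}\label{eq:Tal}
\Pr(\mathcal A)\,\Pr\bigl(d(y,\mathcal A)\ge s\bigr)\le e^{-s^2/4}\qquad(s\ge0).
\end{equation}

\item[Moment inequality] \cite[Thm.~2]{BBLM}. For $F\ge0$ on a finite product probability space, put $\nabla F(x)=\bigl(\sum_j\max_y(F(x)-F(y))_+^2\bigr)^{1/2}$, where the $j$-th maximum is over the $y$ that agree with $x$ outside coordinate $j$. The cited theorem implies
\begin{equation}\label{eq:BBLM}
\|F\|_q\le\E F+2\sqrt q\,\|\nabla F\|_q\qquad(q\ge2).
\end{equation}

\item[Markov's polynomial inequality.] A real polynomial $R$ of degree at most $D$ satisfies $\max_I|R'|\le2D^2|I|^{-1}\max_I|R|$ on every compact interval $I$ of positive length.
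\end{description}

We first treat independent entries. Let $\Sigma=\{0,1\}^{2n+1}$, let $h:\Sigma\to\mathbb{R}$ be arbitrary, and for $x\in\Sigma^V$ let $H(x)_{j,j}=h(x_j)$. We call the elements of $V$ sites.

\begin{lemma}\label{lem:iid}
The bound of Proposition~\ref{prop:moment} holds for $H(x)$ with $x$ uniform in $\Sigma^V$.
\end{lemma}

Sections~\ref{sec:prop}--\ref{sec:close} prove this lemma. We fix the angles, $z$ and $q$, and put $P=p+1\ge2$.

\subsection{Propagators}\label{sec:prop}

Write $D_t(x)=e^{-i\gamma_tH(x)}$ and $U_t=U_B(\beta_t)D_t(x)$. On $\mathbb{C}^P\otimes\mathbb{C}^V$, with the first factor indexed by $0,\dots,p$, define
\[
L=\sum_{t=1}^p\ket{t}\!\bra{t-1}\otimes U_t,\qquad
G=(I-L)^{-1}=\sum_{0\le s\le t\le p}\ket{t}\!\bra{s}\otimes U_t\cdots U_{s+1},\qquad \tilde G=G-I .
\]
Since $G=I+L+\dots+L^p$, both $G$ and $\tilde G$ have operator norm at most $P$. Let $G_{jk}$ be the $P\times P$ block of $G$ for the sites $j,k$, and let $K_{jk}=\|G_{jk}\|_F$ be its Frobenius norm. The matrix $\tilde G$ arises by deleting the terms with $s=t$, so $\|\tilde G_{jk}\|_F\le K_{jk}$.

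Let $u=\sqrt N\,G(\ket{0}\otimes\ket{+})$. Its block at site $j$ is $u_j=\sqrt N(\alpha_{t,j})_{t=0}^p$. Put
\[
a_j=\|u_j\|,\qquad A=\max_ja_j,\qquad Q_j=\Bigl(\sum_kK_{jk}^2a_k^2\Bigr)^{1/2}.
\]
It suffices to bound $\|a_z\|_q$. Unitarity gives, for every $x$,
\begin{equation}\label{eq:sums}
\sum_kK_{jk}^2\le P^2,\qquad\sum_jK_{jk}^2\le P^2,\qquad\sum_ja_j^2=PN,\qquad\sum_jQ_j^2\le P^3N .
\end{equation}
A translation $j\mapsto j\oplus s$ of the sites commutes with $U_B$, fixes $\ket{+}$, and preserves the law of $x$. So the laws of $a_j$ and $Q_j$ do not depend on $j$. With \eqref{eq:sums} and $q\ge n$, this gives
\begin{equation}\label{eq:sym}
\E a_j^2=P,\qquad \E Q_j^2\le P^3,\qquad\|A\|_q\le N^{1/q}\|a_z\|_q\le2\|a_z\|_q .
\end{equation}

\begin{lemma}\label{lem:pert}
If $x$ and $y$ agree outside $S\subseteq V$, then
\begin{align}
K_{zk}(y)&\le K_{zk}(x)+2\sum_{j\in S}K_{zj}(y)K_{jk}(x),\label{eq:p1}\\
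\sum_k\|G_{zk}(y)-G_{zk}(x)\|_F^2&\le4P^2\sum_{j\in S}K_{zj}(x)^2,\label{eq:p2}\\
\sum_k\|u_k(y)-u_k(x)\|^2&\le4P^2\sum_{j\in S}a_j(x)^2.\label{eq:p3}
\end{align}
If $S=\{j\}$, there is a $P\times P$ matrix $\tau$ with $\|\tau\|\le5P$ such that, for all $k$,
\begin{equation}\label{eq:p4}
G_{zk}(y)-G_{zk}(x)=\tilde G_{zj}(x)\,\tau\,G_{jk}(x),\qquad
u_k(y)-u_k(x)=\tilde G_{kj}(x)\,\tau\,u_j(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $L(y)-L(x)=L(y)E$, where
\[
E=\sum_{t=1}^p\ket{t-1}\!\bra{t-1}\otimes\bigl(I-D_t(y)^\dagger D_t(x)\bigr).
\]
This matrix is diagonal, is supported on the sites of $S$, and has norm at most $2$. Define $E'$ in the same way with $x$ and $y$ exchanged. The resolvent identity and $GL=\tilde G$ give
\[
G(y)-G(x)=\tilde G(y)\,E\,G(x)=-\tilde G(x)\,E'\,G(y).
\]
The first expression yields \eqref{eq:p1} by taking the $(z,k)$ block, and \eqref{eq:p3} by applying it to $\sqrt N\ket{0}\otimes\ket{+}$. The second yields \eqref{eq:p2} by taking block row $z$. It also gives $\tilde G(y)=\tilde G(x)(I-E'G(y))$, and hence
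\[
G(y)-G(x)=\tilde G(x)\bigl(E-E'G(y)E\bigr)G(x).
\]
For $S=\{j\}$, the middle factor is supported on the $(j,j)$ block and has norm at most $2+4P\le5P$.
\end{proof}

\subsection{Revealing the heavy sites}

Set
\begin{equation}\label{eq:param}
\eta_1=\frac1{1120P^3q},\qquad\eta_0=\frac{\eta_1}{5P\sqrt{nq}},\qquad\theta=\frac{c_1\eta_0^{10}}{P^{16}n^6},
\end{equation}
where $c_1\le1$ is a small absolute constant chosen below. Thus $1/\theta=CP^{56}q^{15}n^{11}$.

Reveal the symbols of $x$ by the following rule. As long as some unrevealed site $j$ has $\E[K_{zj}^2\mid\text{revealed symbols}]>\theta$, reveal $x_j$ for the first such $j$. This defines a decision tree. A leaf $\ell$ specifies a set $T$ of revealed sites and their symbols. Conditionally on $\ell$, the other symbols are independent and uniform. We write $\Pr_\ell$, $\E_\ell$, $\Var_\ell$ and $\|\cdot\|_{q,\ell}$ for this conditional law. On the leaf, define
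\[
\eta=\max_{k\notin T}K_{zk},\qquad Y=\Bigl(\sum_{k\notin T}K_{zk}^2a_k^2\Bigr)^{1/2},
\]
with $\eta=0$ if $T=V$.

\begin{lemma}\label{lem:tree}
We have $\|1+|T|\|_q\le CqP^2/\theta$. On every leaf, $\Pr_\ell(\eta>\eta_1)\le N^{-q/2}$.
\end{lemma}

\begin{proof}
Start from any node of the tree. By the tower property, $\theta$ times the expected number of further steps is at most the expected sum of $K_{zj}^2$ over the sites $j$ revealed later. This sum is at most $P^2$. So more than $s=\lceil2P^2/\theta\rceil$ further steps occur with probability at most $1/2$. Iterating gives $\Pr(|T|>ls)\le2^{-l}$ for all integers $l\ge0$, which proves the first claim.

Fix a leaf with $T\ne V$. By the stopping rule, $\E_\ell K_{zj}^2\le\theta$ for $j\notin T$. For signs $\sigma_k=\pm1$, let
\[
f_\sigma=P^{-2}\sum_{k\notin T}\sigma_kK_{zk}^2\in[-1,1].
\]
Each entry of $G$ is a linear combination of products of at most $p$ phases, and each phase depends on one symbol. So $f_\sigma$ has degree at most $2p(2n+1)\le6Pn$ in the unrevealed bits. If one bit of $x_j$ is flipped, then by \eqref{eq:p2}, \eqref{eq:sums} and Cauchy--Schwarz, $f_\sigma$ changes by at most
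\[
P^{-2}\cdot2PK_{zj}(x)\cdot2P=4K_{zj}(x).
\]
The mean square of this change is at most $16\theta$. Hence \eqref{eq:AA} gives $\Var_\ell f_\sigma\le C(P^6n^6\theta)^{2/5}$. The average of $\Var_\ell f_\sigma$ over uniform signs is $P^{-4}\sum_{k\notin T}\Var_\ell(K_{zk}^2)$. Therefore
\[
\E_\ell\eta^4\le\sum_{k\notin T}\Bigl(\Var_\ell(K_{zk}^2)+(\E_\ell K_{zk}^2)^2\Bigr)
\le CP^4(P^6n^6\theta)^{2/5}+P^2\theta\le\eta_0^4/2,
\]
provided $c_1$ is small enough. So the subset $\mathcal A=\{\eta\le\eta_0\}$ of the leaf has conditional probability at least $1/2$.

Let $y$ be any point of the leaf and let $k\notin T$. For $x\in\mathcal A$, inequality \eqref{eq:p1} with $x$ and $y$ exchanged, whose proof bounds $|K_{zk}(x)-K_{zk}(y)|$, gives
\[
K_{zk}(y)\le K_{zk}(x)+2\sum_{j:x_j\ne y_j}K_{zj}(x)K_{jk}(y)
\le\eta_0\Bigl(1+2\sum_{j:x_j\ne y_j}K_{jk}(y)\Bigr).
\]
The weights $(K_{jk}(y))_j$ do not depend on $x$ and have Euclidean norm at most $P$. Minimizing over $x$, we obtain $\eta(y)\le\eta_0(1+2P\,d(y,\mathcal A))$. By \eqref{eq:Tal}, $d(y,\mathcal A)<2\sqrt{nq}$ except with conditional probability at most $2e^{-nq}\le N^{-q/2}$. Outside this exceptional event, $\eta(y)\le\eta_1$.
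\end{proof}

\subsection{Means and sensitivities on a leaf}

\begin{lemma}\label{lem:mean}
On every leaf, $\E_\ell a_z\le3P^{3/2}\sqrt{1+|T|}$ and $\E_\ell Y\le5P^{5/2}\sqrt{1+|T|}$.
\end{lemma}

\begin{proof}
The leaf is fixed, so $T$ is a fixed set. Draw $x$ uniformly from the whole of $\Sigma^V$, and form $y$ by overwriting its symbols on $T$ with those of the leaf. Then $y$ has the conditional law, while \eqref{eq:sym} applies to $x$.

Let $\rho=\|u(y)-u(x)\|$. By \eqref{eq:p3} and \eqref{eq:sym}, $\E\rho\le2P^{3/2}\sqrt{|T|}$. The first claim follows from $a_z(y)\le a_z(x)+\rho$. For the second, use $K_{zk}(y)\le P$, then \eqref{eq:p1} with the triangle inequality, and then Cauchy--Schwarz:
\begin{align*}
Y(y)&\le P\rho+\Bigl(\sum_kK_{zk}(y)^2a_k(x)^2\Bigr)^{1/2}\\
&\le P\rho+Q_z(x)+2\sum_{j\in T}K_{zj}(y)Q_j(x)\\
&\le P\rho+Q_z(x)+2P\Bigl(\sum_{j\in T}Q_j(x)^2\Bigr)^{1/2}.
\end{align*}
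By \eqref{eq:sym}, the expectation is at most $P^{3/2}+4P^{5/2}\sqrt{|T|}$.
\end{proof}

\begin{lemma}\label{lem:grad}
On every leaf, with $\nabla$ taken over the unrevealed symbols,
\[
\nabla a_z\le5PY,\qquad\nabla Y\le14P^2\eta A .
\]
\end{lemma}

\begin{proof}
Let $y$ differ from $x$ only at $j\notin T$. Quantities without an argument are evaluated at $x$. By \eqref{eq:p4}, $|a_z(y)-a_z|\le5PK_{zj}a_j$, which gives the first bound.

The second is trivial if $Y=0$, so assume $Y>0$. Write $G'_k=G_{zk}(y)-G_{zk}$ and $u'_k=u_k(y)-u_k$. The number $Y$ is the Euclidean norm of the array $(G_{zk}\otimes u_k)_{k\notin T}$. Cauchy--Schwarz for the arrays at $x$ and $y$ gives $Y\cdot Y(y)\ge|Y^2+I_1+I_2+I_3|$, where
\[
I_1=\sum_{k\notin T}a_k^2\langle G_{zk},G'_k\rangle,\quad
I_2=\sum_{k\notin T}K_{zk}^2\langle u_k,u'_k\rangle,\quad
I_3=\sum_{k\notin T}\langle G_{zk},G'_k\rangle\langle u_k,u'_k\rangle ,
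\]
and matrices carry the Frobenius inner product. Hence
\begin{equation}\label{eq:three}
Y-Y(y)\le(|I_1|+|I_2|+|I_3|)/Y .
\end{equation}

Define block columns by $w_k=a_k^2G_{zk}^\dagger$ and $v_k=K_{zk}^2u_k$ for $k\notin T$, and by zero on $T$. They depend on neither $j$ nor $y$, and they satisfy $\|w\|_F\le AY$ and $\|v\|\le\eta Y$. By \eqref{eq:p4},
\begin{align*}
|I_1|&=\bigl|\tr\bigl(\tilde G_{zj}\,\tau\,(Gw)_j\bigr)\bigr|\le5P\eta\,\|(Gw)_j\|_F,\\
|I_2|&=\bigl|\langle(\tilde G^\dagger v)_j,\tau u_j\rangle\bigr|\le5PA\,\|(\tilde G^\dagger v)_j\|.
\end{align*}
By \eqref{eq:p2}, \eqref{eq:p3} and Cauchy--Schwarz,
\[
|I_3|\le\eta A\sum_k\|G'_k\|_F\|u'_k\|\le4P^2\eta A\,K_{zj}a_j .
\]
These three upper bounds do not depend on $y$. Since $\|G\|,\|\tilde G\|\le P$, their Euclidean norms over $j\notin T$ are at most $5P^2\eta AY$, $5P^2\eta AY$ and $4P^2\eta AY$. Now apply \eqref{eq:three}.
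\end{proof}

\subsection{Closing the estimate}\label{sec:close}

On a leaf, apply \eqref{eq:BBLM} to $a_z$ and to $Y$. Lemma~\ref{lem:grad} gives
\[
\|a_z\|_{q,\ell}\le\E_\ell a_z+10P\sqrt q\,\|Y\|_{q,\ell},\qquad
\|Y\|_{q,\ell}\le\E_\ell Y+28P^2\sqrt q\,\|\eta A\|_{q,\ell}.
\]
By \eqref{eq:sums} we always have $\eta A\le P^{3/2}\sqrt N$. So Lemma~\ref{lem:tree} gives
\[
\|\eta A\|_{q,\ell}\le\eta_1\|A\|_{q,\ell}+P^{3/2}.
\]
Combine these bounds with Lemma~\ref{lem:mean}. Since $280P^3q\,\eta_1=1/4$,
\[
\|a_z\|_{q,\ell}\le53P^{7/2}\sqrt{q(1+|T|)}+280P^{9/2}q+\tfrac14\|A\|_{q,\ell}.
\]
Take the $q$-th norm over the random leaf. By Minkowski's inequality, Lemma~\ref{lem:tree} and \eqref{eq:sym},
\[
\|a_z\|_q\le CP^{9/2}q\,\theta^{-1/2}+\tfrac12\|a_z\|_q .
\]
The norm is finite, so \eqref{eq:param} yields $\|a_z\|_q\le CP^{65/2}q^{17/2}n^{11/2}$. As $\sqrt N|\alpha_{p,z}|\le a_z$ and $P\le2p$, this proves Lemma~\ref{lem:iid}. \qed

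\subsection{From independent entries to arrangements}

Let $\Lambda$ be the bound in Lemma~\ref{lem:iid}. Put $\Phi(H)=|\sqrt N\alpha_{p,z}|^q$, $D=pq$ and $r_0=4D^2$. If $N<r_0^2$, then $\sqrt N|\alpha_{p,z}|<4p^2q^2$ and we are done. Assume $N\ge r_0^2$.

Let $\xi_1,\dots,\xi_N$ be a uniformly random ordering of the given list. For $1\le r\le N$, let $f:V\to\{1,\dots,r\}$ be an independent uniformly random function, and let $H^{(r)}_{j,j}=\xi_{f(j)}$. We claim that
\begin{equation}\label{eq:range}
0\le\E\Phi(H^{(r)})\le2\Lambda^q .
\end{equation}
Choose a map $\Sigma\to\{1,\dots,r\}$ whose fibers all have at least $\lfloor|\Sigma|/r\rfloor$ elements, and apply it to each symbol of a uniform $x$. Since $|\Sigma|=2N^2$, every function $f$ arises with probability at least $r^{-N}(1-\frac1{2N})^N\ge r^{-N}/2$. As $\Phi\ge0$, Lemma~\ref{lem:iid} applied for each fixed $\xi$ gives \eqref{eq:range}.

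Since $q$ is even, $\Phi$ is a sum of real functions that each depend on at most $D$ diagonal entries. Consider one that depends on $l$ sites. The function $f$ partitions these sites according to its values. A given partition with $k$ blocks has probability
\[
\frac{r(r-1)\cdots(r-k+1)}{r^l}=s^{\,l-k}\prod_{e=1}^{k-1}(1-es),\qquad s=1/r .
\]
Conditionally on this partition, the values on the blocks have the law of $(\xi_1,\dots,\xi_k)$, whatever $r$ is. Thus $\E\Phi(H^{(r)})=R(1/r)$ for a real polynomial $R$ of degree at most $D$. At $s=0$ only the partition into singletons contributes, with weight one. So $R(0)=\E\Phi(H)$ for a random arrangement $H$.

Let $R_*$ be the maximum of $|R|$ on $[0,1/r_0]$. Every point of this interval is within $r_0^{-2}$ of some $1/r$ with $r_0\le r\le r_0^2$. By \eqref{eq:range} and Markov's polynomial inequality,
\[
R_*\le2\Lambda^q+r_0^{-2}\cdot2D^2r_0R_*=2\Lambda^q+R_*/2 .
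\]
Hence $\E\Phi(H)\le4\Lambda^q\le(2\Lambda)^q$, which proves Proposition~\ref{prop:moment}. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Constants in this appendix may depend on $\kappa$. Unused layers receive zero angles. Let $\ket{w_k}$ be the normalized uniform superposition of the strings of weight $k$. All states below lie in the span of these vectors. The first step is a resonant search in the manner of \cite{Tul,JRW}. The use of weight-dependent phases in part (ii) resembles the oscillator control of \cite{Kra}.

\paragraph{Amplifying one Hamming weight.}
Let $H$ be as in (i). Put $\ket{w}=\ket{w_r}$ and $\epsilon=\braket{w|+}$, so that $\epsilon^2=\binom nr/N=1-\delta$. On our subspace $H=\ket{w}\!\bra{w}$. We claim that for some angles and some $0\le s\le p-1$,
\begin{equation}\label{eq:shell}
|\braket{w|\psi_s}|\ge c\min\{1,p\epsilon\}.
\end{equation}
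If $\epsilon>1/4$, take $s=0$. Assume now $\epsilon\le1/4$.

Let $\ket{e_k}$ be the Hadamard transform of $\ket{w_k}$, so that $\ket{e_0}=\ket{+}$. Up to a global phase, which we drop, the mixer with $\beta=\pi/(2n)$ acts as $W\ket{e_k}=e^{i\pi k/n}\ket{e_k}$. Define
\[
\bra{v}=\sum_{k=1}^n\frac{\braket{w|e_k}\bra{e_k}}{e^{i\pi k/n}-1},
\qquad\text{so that}\qquad
\bra{v}W=\bra{v}+\bra{w}-\epsilon\bra{+}.
\]
We have $|e^{i\pi k/n}-1|\ge k/n$ and $|\braket{w|e_k}|^2\le\binom nk\binom nr/N$. For a small enough $\kappa'>0$, the terms with $k\le\kappa'n$ therefore contribute at most $n^22^{-cn}$ to $\|v\|^2$. The others contribute at most $\kappa'^{-2}$. Hence $\|v\|\le C$.

Let $g=\bra{v}W\ket{w}+\epsilon^2/2$. Since $e^{i\phi}/(e^{i\phi}-1)$ has real part $1/2$, so does $g$. Thus $|1-1/g|=1$, and we may choose $\gamma$ with $e^{-i\gamma}=1-1/g$. Each layer is then $U=W(I-g^{-1}\ket{w}\!\bra{w})$, and
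\begin{equation}\label{eq:drift}
\bra{v}U=\bra{v}-\epsilon\bra{+}+\frac{\epsilon^2}{2g}\bra{w}.
\end{equation}

Let $t=\min\{p,\lfloor1/(4\epsilon)\rfloor\}$. Since $\|U\ket{+}-\ket{+}\|\le2\epsilon$, we have $\|\ket{\psi_s}-\ket{+}\|\le2s\epsilon$. By \eqref{eq:drift}, for $s<t$ the increment $\braket{v|\psi_{s+1}}-\braket{v|\psi_s}$ is within $(2s+1)\epsilon^2\le\epsilon/2$ of $-\epsilon$. As $\braket{v|+}=0$, we get $|\braket{v|\psi_t}|\ge t\epsilon/2$. On the other hand, layer $s+1$ changes the overlap with $\ket{+}$ by at most $2\epsilon|\braket{w|\psi_s}|$. Therefore
\[
\frac{t^2\epsilon^2}{4\|v\|^2}\le1-|\braket{+|\psi_t}|^2\le4\epsilon\sum_{s<t}|\braket{w|\psi_s}| .
\]
Since $t\epsilon\ge\min\{p\epsilon,1/8\}$, some $s<t$ satisfies \eqref{eq:shell}.

\paragraph{Part (i).}
Choose $\beta_*$ with $\sin^2\beta_*=r/n$. Then
\begin{equation}\label{eq:binom}
|\bra{0^n}U_B(\beta_*)\ket{w_k}|^2=\binom nk(r/n)^k(1-r/n)^{n-k}.
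\end{equation}
For $k=r$ this is at least $c/\sqrt{r+1}$, by Stirling's formula. Apply to $\ket{\psi_s}$ one layer with mixer angle $\beta_*$ and $\gamma\in\{0,\pi\}$. The two resulting amplitudes of $0^n$ differ by $2\bra{0^n}U_B(\beta_*)\ket{w}\braket{w|\psi_s}$. By \eqref{eq:shell}, one of them has the required size.

\paragraph{Part (ii).}
We may assume that $n$ is large, since zero angles give amplitude $2^{-n/2}$. Let $r$ be maximal with $\sum_{k\le r}\binom nk\le m$. The entropy estimates for binomial sums give $cn\le r\le(1/2-c)n$. In this range $\sum_{k\le r+1}\binom nk\le C\binom nr$, so $\epsilon^2\ge cm/N$.

Let $H$ take the value $h_k$ on strings of weight $k\le r$ and zero elsewhere, where $h_0,\dots,h_r$ are linearly independent over $\mathbb{Q}$. By Kronecker's theorem, a cost layer can approximate any choice of phases on these weights. By continuity we may choose the phases freely, losing at most a factor two in the final bound. In particular, \eqref{eq:shell} applied with $p-1$ layers gives $s\le p-2$ with $|\braket{w|\psi_s}|\ge c\min\{1,p\epsilon\}$.

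Apply two more layers. The first multiplies weight $r$ by a sign $\sigma_1$ and has mixer angle $\beta'$. The second multiplies each weight $k\le r$ by $\sigma_2e^{i\phi_k}$, where $\sigma_2$ is a sign, and has mixer angle $\beta_*$. The amplitude of $0^n$ is affine in each sign. For suitable $\phi_k$, its coefficient of $\sigma_1\sigma_2$ has modulus $\Xi\,|\braket{w|\psi_s}|$, where
\[
\Xi=\sum_{k\le r}|\bra{0^n}U_B(\beta_*)\ket{w_k}|\;|\bra{w_k}U_B(\beta')\ket{w_r}| .
\]
Some choice of signs gives an amplitude at least this large. It remains to find $\beta'$ with $\Xi\ge c$.

In the basis $\ket{w_k}$, the matrix $B$ is tridiagonal, with zero diagonal and with entry $\sqrt{(k+1)(n-k)}$ between $k$ and $k+1$. Extend it by zero to $\ell^2(\mathbb{Z})$. Let $B_0$ be the matrix of the same form with all these entries equal to $\mu=\sqrt{r(n-r)}\ge cn$. Corresponding entries of $B$ and $B_0$ differ by at most $C(|k-r|+1)$.

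The coordinate $r-l$ of $e^{-itB_0}\ket{w_r}$ has modulus $|J_l(2\mu t)|$, where $J_l$ is the Bessel function. We use the identities $|J_{-l}|=|J_l|$, $\sum_lJ_l(\xi)^2=1$ and $\sum_ll^2J_l(\xi)^2=\xi^2/2$. We also use the bound $J_l(\xi)^2\le\frac2\pi(\xi^2-l^2)^{-1/2}$ for integers $0\le l<\xi$ \cite[\S13.74]{Wat}.

Let $\xi\ge1$ and $\beta'=\xi/(2\mu)$. Duhamel's formula gives
\begin{equation}\label{eq:duh}
\bigl\|(e^{-i\beta'B}-e^{-i\beta'B_0})\ket{w_r}\bigr\|
\le\int_0^{\beta'}\bigl\|(B-B_0)e^{-itB_0}\ket{w_r}\bigr\|\,dt\le C\xi^2/n .
\end{equation}
By Chebyshev's inequality and symmetry, $\sum_{0\le l\le0.8\xi}J_l(\xi)^2\ge0.1$. Each of these terms is at most $C/\xi$, so $\sum_{0\le l\le0.8\xi}|J_l(\xi)|\ge c\sqrt\xi$. Take $\xi=c_2\sqrt r$ with a small constant $c_2\le1$. Then \eqref{eq:duh} and Cauchy--Schwarz give
\[
\sum_{0\le l\le0.8\xi}|\bra{w_{r-l}}U_B(\beta')\ket{w_r}|\ge(c-Cc_2^2)\sqrt\xi\ge c'\,r^{1/4}.
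\]
By Stirling's formula, \eqref{eq:binom} is at least $c/\sqrt r$ for $r-\sqrt r\le k\le r$. Hence $\Xi\ge c$, which completes the proof. \qed

\end{document}
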